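# Breaks, drift, and asymptotic agreement under Bayesian learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acemoglu, Chernozhukov, and Yildiz showed that vanishing uncertainty about the distribution of signals can keep two Bayesians from agreeing. Their individuals are certain that this unknown distribution never changes. We let it change, by occasional breaks or by a Wright–Fisher drift. If breaks have probability $\delta>0$ per period, agreement survives every small perturbation of an interior model without uncertainty if and only if an explicit relative entropy inequality holds. The inequality holds for every $\delta>0$ when the individuals share the unperturbed model. Under drift alone, at any speed, some small perturbation polarizes them completely. For fixed smooth subjective densities and slow change, we find the criterion by which an individual selects a state. In the canonical binary example, with small uncertainty, sufficiently slow change, and a tail regularity condition, breaks produce agreement, whereas drift produces complete polarization for tails fatter than exponential.

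**Keywords.** Asymptotic agreement, Bayesian learning, polarization, structural breaks.

**JEL classification.** C11, D83.

## 1. Introduction

### 1.1 *Motivation*

Two Bayesians who know how an informative signal is generated will agree after seeing enough realizations of it. Acemoglu, Chernozhukov, and Yildiz (2016), henceforth ACY, show that this conclusion is fragile. If the individuals are slightly unsure of the signal distribution in each state, every long-run frequency is compatible with every state, and substantial disagreement can last forever.

Their argument starts from a principle of modeling: one should treat an unlikely event as impossible only after checking that doing so makes little difference. Their own model contains an idealization of this kind. An individual may doubt what a measurement means, but he is certain that it will mean the same thing forever. Yet instruments are replaced, journals change editors, and standards slip.

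We ask what happens to asymptotic agreement when the individuals allow for a little change in the meaning of signals. The answer depends on whether they expect change to be sudden or gradual.

### 1.2 *Formulation*

Individual $i$ believes that, in state $\theta$, the signal distribution is drawn from $F^i_\theta$. A *standard model* is one in which each $F^i_\theta$ is a point mass at some $p^i_\theta$. We keep $F^i_\theta$ as the law of the signal distribution at each date, but let that distribution move. Under *breaks*, it is redrawn with probability $\delta$ in each period. Under *drift*, it follows a diffusion at speed $\delta$. The state stays fixed. As $\delta\to0$, the posterior after any given history converges in both cases to the one in ACY.

Our first result fixes $\delta$ and an interior standard model. With breaks, agreement is robust to all small uncertainty if and only if

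$$D(p^i_\theta\|p^j_\theta)<\min\{-\log(1-\delta),\ D(p^i_\theta\|p^j_{\theta'})\}\qquad\text{for all } i\ne j,\ \theta\ne\theta', \tag{1}$$

where $D$ is relative entropy. If the individuals share the standard model, any positive probability of breaks therefore removes the fragility.

Our second result shows that drift alone never removes it. At any speed, there are models arbitrarily close to the standard one in which each individual is sure that he will learn the truth and that the other will become certain of a false state.

Our third result fixes smooth densities $f^i_\theta$ and lets $\delta$ be small. Individual $i$, in state $\theta$, expects $j$ to select the state $\theta'$ whose density $f^j_{\theta'}$ is closest to $f^i_\theta$, provided that there is only one. Closeness is measured by relative entropy under breaks and by Fisher divergence under drift.

Our fourth result applies these criteria to ACY's canonical example. There, fat tails and slow drift reverse the direction of inference.

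### 1.3 *Interpretation*

An individual can hold on to a false state by supposing that the signal distribution happens to be unusual. In a permanent world, he pays for this supposition once, so it can survive any amount of data. In a changing world, he must also explain why the anomaly persists, and he pays for that in every period.

Under breaks, a persistent anomaly costs about $\delta$ per period, however it is constructed. Under drift, the cost depends only on the local shape of the subjective density. It can be close to zero in a region that has almost no prior probability.

### 1.4 *A brief literature review*

The classical agreement results are due to Savage (1954) and Blackwell and Dubins (1962). Berk (1966) describes limiting beliefs under misspecification. Condition (1) connects two results of ACY. At $\delta=0$ it never holds, as in their Theorem 2. As $\delta\to1$ it becomes the cross-entropy condition of their Theorem 6 for point masses.

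Recent work finds further consequences of small doubts. Andrews, Barnhard, and Carlson (2026) show that posterior concentration on pseudo-true parameters is fragile. Jackson, Malladi, and McAdams (2026) show that uncertainty about transmission errors can prevent learning from relayed messages. In these papers, as in ACY, the unknown feature of the environment is permanent.

Our break model is the change-point model of Yao (1984) and Barry and Hartigan (1992). Likelihood asymptotics for finite hidden Markov chains are studied by Leroux (1992), and rare transitions by Peres and Quas (2011). The criterion that arises under drift is a version of the score of Hyvärinen (2005). If the signal distribution were observed, the rates in our Theorem 3 would follow from the law of large numbers and Girsanov's formula. We show that they survive when it is hidden.

Our Theorem 2 uses two known ideas. Fisher divergence is nearly blind to the weights of separated components (Wenliang and Kanagawa 2020), and a mixture of rapidly mixing components has few slow modes (see Koehler, Lee, and Vuong 2024). To our knowledge, the threshold (1) and the consequences of breaks and drift for agreement are new.

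Section 2 presents the model, and Section 3 an example. Section 4 contains the results, and Section 5 concludes. All proofs are in the Appendix.

## 2. Model

There are two individuals, a finite set $\Theta$ of at least two states, and a set $\Sigma$ of $L\ge2$ signal values. Individual $i$ has a prior $\pi^i$ with full support on $\Theta$. Both individuals observe signals $s_1,s_2,\dots$.

Given a hidden sequence $p_1,p_2,\ldots$ in $\Delta=\Delta(\Sigma)$, the signals are independent and $s_t$ has law $p_t$. According to $i$, in state $\theta$ the hidden sequence is a stationary Markov chain with marginal $F^i_\theta$. In ACY, it is constant. We write $\Pr^i$ for $i$'s probability measure and $\phi^i_{\theta,n}=\Pr^i(\theta\mid s_1,\dots,s_n)$ for his posterior.

Densities are taken with respect to the uniform distribution on $\Delta$. A density is *smooth* if it is infinitely differentiable and strictly positive on the closed simplex. The parameter $\delta$ below is common to all states and both individuals.

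**Definition 1 (Breaks).** Let $\delta\in(0,1)$. In each period, independently with probability $\delta$, the distribution $p_t$ is drawn afresh from $F^i_\theta$. Otherwise it moves according to an arbitrary Markov kernel that preserves $F^i_\theta$. Breaks are *pure* if $p_t$ stays constant between them.

To define drift, write

$$\Gamma(\xi,\psi)=\sum_{\sigma,\tau}p_\sigma(\mathbf 1_{\sigma=\tau}-p_\tau)\,\partial_\sigma\xi\,\partial_\tau\psi,$$

$$\mathcal A\xi=\sum_{\sigma,\tau}p_\sigma(\mathbf 1_{\sigma=\tau}-p_\tau)\,\partial_\sigma\partial_\tau\xi+\sum_\sigma(1-Lp_\sigma)\,\partial_\sigma\xi .$$

The operator $\mathcal A$ generates the Wright–Fisher diffusion, the usual model of gradually changing frequencies. This diffusion has continuous paths and is reversible with respect to the uniform distribution. It satisfies $-\int\xi\,\mathcal A\psi=\int\Gamma(\xi,\psi)$ and has a positive spectral gap (Shimakura 1977; Ethier and Kurtz 1986, Chapter 10). Adding the term $\Gamma(\log f,\cdot)$ leaves the volatility unchanged and makes $f$ the reversible density.

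**Definition 2 (Drift).** Let $\delta>0$, and let $F^i_\theta$ have a smooth density $f$. Then $p_t=X_{\delta(t-1)}$, where $X$ is the stationary diffusion with generator $\mathcal A+\Gamma(\log f,\cdot)$.

For smooth densities $f$ and $g$, define the *persistence cost* and the *Fisher divergence* by

$$V_f=\frac{\mathcal A\sqrt f}{\sqrt f},\qquad J(g\|f)=\int\Gamma\Big(\log\frac gf,\log\frac gf\Big)\,g .$$

Integration by parts gives $\int V_f\,g=\int[\frac14\Gamma(\log f,\log f)-\frac12\Gamma(\log f,\log g)]\,g$. Hence

$$\int (V_f-V_g)\,g=\tfrac14J(g\|f). \tag{2}$$

A *standard model* is a collection $(p^i_\theta)$ of interior points of $\Delta$ with $p^i_\theta\neq p^i_{\theta'}$ whenever $\theta\ne\theta'$. A family of models indexed by $m$ *converges* to it if each $F^i_{\theta,m}$ converges weakly to the point mass at $p^i_\theta$.

Let $\|\cdot\|$ be the supremum norm. There is *asymptotic agreement* if both individuals assign probability 1 to $\|\phi^1_n-\phi^2_n\|\to0$. There is *complete polarization* if both assign probability 1 to the event that their posteriors converge to point masses at different states.

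## 3. A binary example

This section is informal. Let $\Theta=\{A,B\}$ and $\Sigma=\{a,b\}$. An individual expects the frequency of $a$ to be near $3/4$ in state $A$ and near $1/4$ in state $B$. His error has a tightly concentrated Student distribution with three degrees of freedom. The signals are in fact independent, with frequency $4/5$.

### 3.1 *A permanent signal distribution*

The observed frequency misses the prediction of $A$ by $0.05$ and that of $B$ by $0.55$. By ACY's Lemma 1, his odds on $A$ are eventually multiplied by about $(0.55/0.05)^4=14{,}641$. He becomes confident, though not certain, that the state is $A$.

### 3.2 *A slowly drifting signal distribution*

Now let him believe in very slow drift. For a long time he reasons as before. However, he expects the frequency to be pulled toward its predicted value, with a force proportional to the slope of $\log f$. With Student tails, this force is inversely proportional to the distance from the prediction. State $A$ therefore predicts that a frequency of $4/5$ will soon be corrected, while state $B$ predicts only a weak pull.

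No correction arrives. The persistence costs at $4/5$ are approximately $408$ under $A$ and $5.4$ under $B$, so his log odds on $A$ fall by about $403\,\delta$ per period. He becomes certain of $B$. Theorem 4(iii) establishes this reversal for a general class of tails.

## 4. Agreement when the meaning of signals can change: main results

### 4.1 *Robustness of agreement under breaks*

**Theorem 1 (Characterization of robust agreement).** *Fix $\delta\in(0,1)$ and a standard model.*

*(i) Suppose that (1) holds. In every family of models with breaks converging to the standard model, for all large $m$,*

$$\Pr{}^i_m(\phi^j_{\theta,n}\to1\mid\theta)=1\qquad\text{for all } i,j,\theta .$$

*In particular, there is asymptotic agreement.*

*(ii) Suppose that (1) fails. There are $i$, $\theta$, and a family of models with pure breaks and smooth densities converging to the standard model such that, for all large $m$,*

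$$\Pr{}^i_m(\|\phi^1_n-\phi^2_n\|\to1\mid\theta)=1 .$$

Individual $j$ has two ways to explain a frequency that differs from his prediction. He can blame sampling variation, at a cost per period equal to the relative entropy. Or he can suppose that an unusual distribution has never been replaced, at cost $-\log(1-\delta)$. The second explanation is available in every state. Agreement is robust exactly when the first explanation in the true state is cheaper than both explanations in every false state.

With binary signals, frequencies near $\hat p$, and small $\delta$, the two predictions may differ by about $\sqrt{2\delta\hat p(1-\hat p)}$. Part (i) places no restriction on tails or likelihood ratios. It also allows drift between breaks.

### 4.2 *Polarization under drift*

**Theorem 2 (Complete polarization at every speed).** *Fix $\delta>0$, a standard model, and a permutation $\gamma$ of $\Theta$. There is a family of models with drift converging to the standard model such that, for every $m$ and $\theta$, the event*

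$$\phi^1_{\theta,n}\to1\quad\text{and}\quad\phi^2_{\gamma(\theta),n}\to1$$

*has probability 1 under both $\Pr^1_m(\cdot\mid\theta)$ and $\Pr^2_m(\cdot\mid\gamma(\theta))$. If $\gamma$ has no fixed point, there is complete polarization.*

In the construction, each density has a main peak and a minor peak of very small mass. The diffusion rarely travels between them. Once it is at the minor peak, its behavior is almost independent of the mass of that peak. An individual can therefore use the minor peak to explain the data that the other individual expects, at almost no cost per period.

### 4.3 *Asymptotic beliefs under slow change*

We now fix the subjective distributions and let change be slow.

**Theorem 3 (Selection of a state).** *Fix smooth densities $(f^i_\theta)$, individuals $i$ and $j$ (possibly equal), a state $\theta$, and an interior $\rho\in\Delta$. Consider one of the following cases.*

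*(i) The model has pure breaks, signals follow $\Pr^i(\cdot\mid\theta)$, and $S_{\theta'}=D(f^i_\theta\|f^j_{\theta'})$.*

*(ii) The model has drift, signals follow $\Pr^i(\cdot\mid\theta)$, and $S_{\theta'}=\frac14J(f^i_\theta\|f^j_{\theta'})$.*

*(iii) The model has drift, signals are in fact independent with law $\rho$, and $S_{\theta'}=V_{f^j_{\theta'}}(\rho)$.*

*For every $\varepsilon>0$ and all sufficiently small $\delta>0$, almost surely,*

$$\limsup_{n\to\infty}\left|\frac1{\delta n}\log\frac{\phi^j_{\theta',n}}{\phi^j_{\theta'',n}}-(S_{\theta''}-S_{\theta'})\right|\le\varepsilon\qquad\text{for all }\theta',\theta''.$$

*In particular, if $S$ has a unique minimizer, then for all small $\delta>0$ the posterior of $j$ converges almost surely to the point mass at it.*

At $\delta=0$, ACY's limiting posterior is proportional to $\pi^j_{\theta'}f^j_{\theta'}(\rho)$. It is interior and depends on the prior. Apart from ties, neither property survives in these three cases. In case (iii), change need not even occur: the individual's belief in drift is enough.

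### 4.4 *A canonical example*

Return to binary states and signals, and identify $\Delta$ with the probability $x$ of $a$. Let $\zeta$ be a positive, even, infinitely differentiable density on $\mathbb R$ that is strictly decreasing on $[0,\infty)$. Following ACY, take distinct $\mu^1,\mu^2\in(\frac12,1)$ and set

$$f^i_{A,m}(x)\propto\zeta(m(x-\mu^i)),\qquad f^i_{B,m}(x)=f^i_{A,m}(1-x).$$

Write $h=-\zeta'/\zeta$.

**Assumption 1 (Regular tails).** *As $y\to\infty$, $\ yh(y)\to\alpha\in(1,\infty]$ and $yh'(y)/h(y)\to\nu-1$, where $\nu\in[0,\infty)$.*

Student densities have $\alpha<\infty$ and $\nu=0$. Log-normal tails have $\alpha=\infty$ and $\nu=0$. Tails of the form $\exp(-y^\nu)$ with $\nu>0$ have $\alpha=\infty$.

**Theorem 4 (Reversal under fat tails).**

*(i) Under pure breaks, for every $m$ there is asymptotic agreement for all small $\delta>0$.*

*(ii) Under drift and Assumption 1, for every large $m$ and all small $\delta>0$, there is asymptotic agreement if $\nu>1$ and complete polarization if $\nu<1$.*

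*(iii) Under drift and Assumption 1 with $\nu<1$, let the signals be independent with frequency $\rho\in(\frac12,1)\setminus\{\mu^j\}$. For every large $m$ and all small $\delta>0$, almost surely $\phi^j_{B,n}\to1$, although $f^j_{A,m}(\rho)>f^j_{B,m}(\rho)$.*

*The bounds on $\delta$ depend on $m$. In (iii), the bounds on $m$ and $\delta$ also depend on $\rho$.*

Table 1 compares these conclusions with those derived in ACY's Section 4.3. Drift moves the dividing line from polynomial to exponential tails, and it turns partial disagreement into opposite certainties.

| Tails | No change (ACY) | Rare breaks | Slow drift |
|---|---|---|---|
| $\alpha<\infty$ (Student) | Disagreement persists | Agreement | Complete polarization |
| $\alpha=\infty$, $\nu<1$ (log-normal) | Disagreement vanishes | Agreement | Complete polarization |
| $\nu>1$ (normal) | Disagreement vanishes | Agreement | Agreement |

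Table 1. The canonical example as $m\to\infty$.

## 5. Concluding remarks

Whether shared evidence brings two individuals together depends on how they think its meaning can change. A positive probability of breaks makes agreement robust around any shared standard model. A belief in drift alone can lead equally well-informed individuals to opposite certainties.

Theorems 1 and 2 fix the speed of change and let uncertainty vanish. Theorems 3 and 4 take the speed to be small relative to the uncertainty. We have not described all joint limits or the borderline case $\nu=1$. We have also assumed that the speed of change is common and that the volatility of the drift does not depend on the state.

## Appendix: Proofs

### *Preliminaries*

Write $s^n=(s_1,\dots,s_n)$. For $x\in\Delta$ and a word $w$ of signals, let $x(w)=\prod_tx_{w_t}$. Let $H$ denote entropy. Let $P_f$ be the law of the signals when the marginal density is $f$, under pure breaks or drift as the context indicates. Posterior odds are prior odds times a likelihood ratio, so it suffices to compare likelihoods.

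We divide time into *windows* of $k$ periods. Let $\hat\rho_w$ be the empirical distribution in window $w$. For $n=Nk$, put

$$\hat P(s^n)=\prod_w\hat\rho_w(w).$$

Under drift, let $P_*$ refer to the uniform density. By Itô's formula, the law of $(X_u)_{u\le T}$ for the density $f$ has derivative

$$\sqrt{f(X_0)f(X_T)}\,\exp\Big(-\int_0^TV_f(X_u)\,du\Big) \tag{3}$$

with respect to its law for the uniform density. This is the usual ground-state transform. The Dirichlet form $\mathcal E_f(\xi)=\int\Gamma(\xi,\xi)f$ is comparable to the uniform one, so it has a spectral gap.

All our processes are therefore mixing, by regeneration under breaks and by the spectral gap under drift. The ergodic theorem thus applies to windows.

In each model used below, the conditional probability of every signal value given the past is bounded away from zero. Under breaks, it is at least $\delta\int x_\sigma\,dF$. Under uniform drift, it is at least $(1-e^{-L\delta})/L$, and (3) extends positivity to any smooth $f$. It is therefore enough to prove rate bounds along multiples of $k$.

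Part (a) of the next lemma is a standard inequality (Barron 1985).

**Lemma 1.**

*(a) Let $Q$ be any law of the signals, and let $R_n\geq0$ satisfy $\sum_{s^n}R_n(s^n)\le1$. Then $Q$-almost surely $\limsup\frac1n\log(R_n(s^n)/Q(s^n))\le0$. In particular,*

$$\limsup\frac1n\log\frac{\hat P(s^n)}{Q(s^n)}\le\frac{L\log(k+1)}k. \tag{4}$$

*(b) Let $f$ and $g$ be smooth. Then $P_g$-almost surely, $\liminf\frac1n\log(P_f(s^n)/P_g(s^n))$ is at least $-\delta D(g\|f)$ under pure breaks and at least $-\frac\delta4J(g\|f)$ under drift.*

*(c) For interior $r$ and $\eta>0$, there is a smooth density $g$, as concentrated near $r$ as we wish, with the following property. Any model in which every $p_t$ has density $g$ gives each $s^n$ probability at least $e^{-\eta n}r(s^n)$.*

**Proof.** If nonnegative random variables $Y_n$ have mean at most 1, then Markov's inequality and the Borel–Cantelli lemma give $\limsup\frac1n\log Y_n\le0$ almost surely.

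For (a), take $Y_n=R_n/Q$. There are at most $(k+1)^L$ empirical distributions in a window, so $\sum_{s^n}\hat P(s^n)\le(k+1)^{LN}$. This gives (4).

For (b), let $\ell_n$ be the likelihood ratio of the hidden history up to period $n$, under $f$ against $g$. Then $Y_n=\ell_nP_g(s^n)/P_f(s^n)$ has mean 1 under $g$. Under pure breaks, $\ell_n$ is the product of $f/g$ over the draws, so $\frac1n\log\ell_n\to-\delta D(g\|f)$. Under drift, (2), (3), and the ergodic theorem give $\frac1n\log\ell_n\to-\frac\delta4J(g\|f)$.

For (c), mix a narrow bump at $r$ with a small multiple of the uniform density, so that $\int\log x_\sigma\,g\ge\log r_\sigma-\eta$ for all $\sigma$. Then apply Jensen's inequality to $\log\mathbb E\prod_tp_t(s_t)$. □

### *Proof of Theorem 1*

Put $\kappa=-\log(1-\delta)$.

*Step 1: Likelihood bounds.* Take any $i,j,\theta,\theta'$, not necessarily distinct. Write $p=p^i_\theta$, $q=p^j_{\theta'}$, and $P=\Pr^j(\cdot\mid\theta')$. Fix $\eta>0$. We claim that if $F^i_\theta$ and $F^j_{\theta'}$ are close enough to their point masses, then $\Pr^i(\cdot\mid\theta)$-almost surely

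$$\liminf\tfrac1n\log P(s^n)\ge-H(p)-D(p\|q)-\eta, \tag{5}$$

$$\limsup\tfrac1n\log P(s^n)\le-H(p)-\min\{\kappa,D(p\|q)\}+\eta. \tag{6}$$

Fix $k$. Every $p_t$ has law $F^j_{\theta'}$ under $P$. Hence, whatever the kernel between breaks, $\frac12q(w)\le P(w)\le2q(w)$ for all words of length at most $k$, once $F^j_{\theta'}$ is close enough to its point mass.

A break in the first period of a window gives $P(w\mid\text{past})\ge\frac\delta2q(w)$. The empirical frequency converges to the mean of $F^i_\theta$, which is close to $p$. Taking $k$ large gives (5).

For (6), let $\tau\in\{0,\dots,k\}$ be the number of periods in a window before its first break. Each value $\tau$ has probability at most $e^{-\kappa\tau}$, independently of the past. Let $R_\tau$ be the conditional law of the first $\tau$ signals given $\tau$ and the past signals. Define

$$\Psi(w)=\max_{0\le\tau\le k}\Big\{-\kappa\tau+\sum_{t>\tau}\log\frac{q_{w_t}}{p_{w_t}}\Big\}.$$

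Then

$$P(w\mid\text{past})\le2\sum_\tau e^{-\kappa\tau}R_\tau(w_{\le\tau})\,q(w_{>\tau})\le2(k+1)\,e^{\Psi(w)}R(w\mid\text{past}),$$

where $R(w\mid\text{past})=\frac1{k+1}\sum_\tau R_\tau(w_{\le\tau})\,p(w_{>\tau})$. These conditional probabilities define a law $R$ on signal sequences.

Apply Lemma 1(a) conditionally on the true hidden sequence. With the ergodic theorem, this gives

$$\limsup\frac1n\log R(s^n)\le\lim\frac1n\sum_{t\le n}\log p_t(s_t)=-\int H\,dF^i_\theta.$$

Therefore

$$\limsup\frac1n\log P(s^n)\le-\int H\,dF^i_\theta+\frac{\log(2k+2)+\mathbb E^i[\Psi\mid\theta]}k .$$

As $F^i_\theta$ approaches its point mass, the integral tends to $H(p)$ and the law of a window tends to $p^{\otimes k}$. Under $p^{\otimes k}$, the strong law and bounded convergence give

$$\lim_{k\to\infty}\frac{\mathbb E\Psi}k=\max_{u\in[0,1]}\{-\kappa u-(1-u)D(p\|q)\}=-\min\{\kappa,D(p\|q)\}.$$

Choosing $k$ first and the neighborhoods second proves (6).

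*Step 2: Part (i).* The inequality in (1) holds automatically for $j=i$. For any $i$ and $j$, apply (5) to the true state and (6) to each false state, with $\eta$ small. For large $m$, the odds of every false state against the true state tend to zero almost surely.

*Step 3: Part (ii).* Suppose that (1) fails at $i\ne j$ and $\theta\ne\theta'$. Put

$$p=p^i_\theta,\qquad q=p^j_{\theta'},\qquad d=\min\{\kappa,D(p\|p^j_\theta)\}.$$

Then $d\ge\min\{\kappa,D(p\|q)\}$. Also $d>0$, since $p$ cannot equal both $p^j_\theta$ and $q$.

Fix $\varepsilon\in(0,\frac12)$. We construct a smooth $F^j_{\theta'}$, with mass at least $1-2\varepsilon$ within distance $2\varepsilon$ of $q$, such that for some $\eta>0$

$$\liminf\tfrac1n\log\Pr{}^j(s^n\mid\theta')\ge-H(p)-d+2\eta \tag{7}$$

on every sequence whose limiting frequency is close enough to $p$.

If $D(p\|q)\le d$, let $r=(1-\varepsilon)q+\varepsilon p$. Convexity gives $D(p\|r)\le(1-\varepsilon)d<d$, so Lemma 1(c) at $r$ yields (7).

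Otherwise $d=\kappa$. Take the density $(1-\varepsilon)g'+\varepsilon g$, where $g'$ is smooth and concentrated near $q$, and $g$ is given by Lemma 1(c) at $p$. The event that all draws up to period $n$ come from $g$ has probability $\varepsilon(1-\delta+\delta\varepsilon)^{n-1}$. Conditional on it, every $p_t$ has density $g$. Since $\log(1-\delta+\delta\varepsilon)>-\kappa$, we again obtain (7).

Now choose all the other distributions smooth and sufficiently close to their point masses. Then (7) holds $\Pr^i(\cdot\mid\theta)$-almost surely, while (6) bounds the rate of $\Pr^j(s^n\mid\theta)$ by $-H(p)-d+\eta$. Thus $\phi^j_{\theta,n}\to0$.

Letting $\varepsilon\to0$ produces a family converging to the standard model. By Step 2 with $j=i$, we also have $\phi^i_{\theta,n}\to1$ for large $m$. □

### *Proof of Theorem 2*

Fix $m$ and put $\varepsilon=1/(m+2)$. Choose $2|\Theta|$ distinct interior points $c^i_\theta$, called *centers*, with $\|c^i_\theta-p^i_\theta\|<1/m$.

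*Step 1: The densities.* For a center $c$ and a large number $\beta$, define the smooth density

$$\omega_c(x)\propto\exp\Big(-\beta\sum_\sigma(x_\sigma+\beta^{-2})\log\frac{x_\sigma+\beta^{-2}}{c_\sigma}\Big).$$

The exponent differs from $-\beta D(x\|c)$ by $O(\beta^{-1}\log\beta)$, uniformly in $x$. Hence the mass of $\omega_c$ outside any neighborhood of $c$ is exponentially small in $\beta$. Also $\|\nabla\log\omega_c\|=O(\beta\log\beta)$.

The inequality of Brascamp and Lieb (1976) states that a density proportional to $e^{-U}$ on an open convex set, with $\nabla^2U$ positive definite, satisfies

$$\operatorname{Var}\xi\le\mathbb E\langle(\nabla^2U)^{-1}\nabla\xi,\nabla\xi\rangle.$$

In $L-1$ coordinates, the inverse Hessian of $D(\cdot\|c)$ is $\operatorname{diag}(x)-xx^\top$, the matrix that defines $\Gamma$. For large $\beta$, the density $\omega_c$ is within a factor 2 of the normalized $e^{-\beta D(\cdot\|c)}$. Therefore

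$$\operatorname{Var}_{\omega_c}\xi\le\frac4\beta\,\mathcal E_{\omega_c}(\xi). \tag{8}$$

For each $\theta$, let $c=c^1_\theta$ and $c'=c^2_{\gamma(\theta)}$, and set

$$f^1_\theta=(1-\varepsilon)\omega_c+\varepsilon\omega_{c'},\qquad f^2_{\gamma(\theta)}=\varepsilon\omega_c+(1-\varepsilon)\omega_{c'} .$$

Call these two densities *partners*. They use the same two centers, and no other density uses either of them.

*Step 2: Partners are close.* Let $f=a_c\omega_c+a_{c'}\omega_{c'}$ be one of the densities. For $r\in\{c,c'\}$, put $\chi_r=a_r\omega_r/f$. Then

$$\chi_c+\chi_{c'}=1,\qquad \nabla\chi_c=\chi_c\chi_{c'}\nabla\log\frac{\omega_c}{\omega_{c'}},\qquad f\chi_c\chi_{c'}\le\min\{\omega_c,\omega_{c'}\}.$$

The integral of the last expression is exponentially small. Hence $\mathcal E_f(\chi_r)\to0$ as $\beta\to\infty$. In $L^2(f)$, we also have $\langle\chi_c,\chi_{c'}\rangle\to0$ and $\langle\chi_r,\chi_r\rangle\to a_r$.

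Let $\tilde f$ be the partner of $f$. The ratio $\tilde f/f$ is a fixed affine function of $\chi_c$ that is positive on $[0,1]$. Therefore

$$J(f\|\tilde f)\le C_\varepsilon\,\mathcal E_f(\chi_c)\to0. \tag{9}$$

*Step 3: A density explains only its own centers.* In this step, norms refer to $L^2(f)$. Let $T$ be the transition operator of the diffusion over time $\delta$, and let $M_\sigma$ be multiplication by $x_\sigma$. Both are contractions. For a word $w$ of length $k$, put

$$O_w=M_{w_1}T\cdots M_{w_k}T.$$

Then $P_f(w)=\langle1,O_w1\rangle$, and $P_f(s^n)\le\prod_w\|O_w\|$, where the product is over windows.

The spectral theorem gives

$$\mathcal E_f(T\xi)\le\|\xi\|^2/\delta,\qquad\|T\chi_r-\chi_r\|^2\le\delta\,\mathcal E_f(\chi_r)\to0.$$

Also $\|M_\sigma\chi_r-r_\sigma\chi_r\|^2\le\int(x_\sigma-r_\sigma)^2\omega_r\to0$. So, for fixed $k$,

$$\|O_w\chi_r-r(w)\chi_r\|\to0, \tag{10}$$

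and the same holds if the rightmost $T$ is removed from $O_w$.

Take $\|\xi\|\le1$. Put $\psi=T\xi$ and $\psi_r=\int\psi\,\omega_r$. By convexity and (8),

$$\Big\|\psi-\sum_r\psi_r\chi_r\Big\|^2\le\sum_ra_r\operatorname{Var}_{\omega_r}\psi\le\frac4\beta\,\mathcal E_f(\psi)\le\frac4{\beta\delta}.$$

Thus $T$ maps the unit ball to within $o(1)$ of the span of the $\chi_r$. These two functions are asymptotically orthogonal, with norms bounded away from zero. By (10), for large $\beta$,

$$\|O_w\|\le2\max_{r}r(w)=2\,\hat\rho_w(w)\exp\Big(-k\min_{r}D(\hat\rho_w\|r)\Big). \tag{11}$$

Since $1=\chi_c+\chi_{c'}$, (10) also gives $P_f(w)\to\sum_ra_r\,r(w)$.

*Step 4: Beliefs.* Let $d>0$ be the smallest relative entropy between two distinct centers. Choose $k$ so that

$$\frac{\log2+L\log(k+1)}k\le\frac d4$$

and so that, for independent signals from any center $c$,

$$\mathbb E\min_{r\ne c}D(\hat\rho_w\|r)\ge\frac{3d}4,$$

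where $r$ ranges over the other centers.

Let the signals follow $P_g$, where $g$ is one of our densities. Let $f$ be any of them other than $g$ and its partner. By the last sentence of Step 3, for large $\beta$, the expectation under $P_g$ of the minimum in (11) for $f$ is at least $d/2$. Then (4), (11), and the ergodic theorem give

$$\limsup\frac1n\log\frac{P_f(s^n)}{P_g(s^n)}\le-\frac d4 .$$

For the partner $\tilde g$, Lemma 1(b) and (9) give $\liminf\frac1n\log(P_{\tilde g}/P_g)>-d/4$ for large $\beta$.

Each individual has exactly one state whose density is $g$ or its partner, so his posterior converges to that state. Finally, taking $\beta=\beta(m)$ large enough makes the family converge to the standard model. □

### *Proof of Theorem 3*

Write $g=f^i_\theta$, and let $f$ be any of $j$'s densities.

*Part (i).* It suffices to show that, for small $\delta$, all limit points of $\frac1{\delta n}\log(P_f/P_g)$ lie within $\varepsilon/2$ of $-D(g\|f)$. Lemma 1(b) gives the lower bound.

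For the upper bound, fix $\lambda>0$ and use windows of length $k=\lfloor\lambda/\delta\rfloor$. Let $\hat x$ and $\hat y$ be the empirical distributions of the first and last $\lceil\sqrt k\rceil$ signals of a window. Define the bounded statistic

$$\psi=\mathbf 1\{\|\hat x-\hat y\|>k^{-1/8}\}\,\log\frac{g(\hat y)}{f(\hat y)} .$$

Condition on the value $x$ of $p_t$ in the first period of the window, and let $\delta\to0$. The following statements hold uniformly in $x$, under either density.

- The probability of a later break within either end segment tends to zero.
- With probability tending to $e^{-\lambda}$, there is no later break in the window. In that case, Chebyshev's inequality shows that $\psi=0$ with probability tending to 1.
- Otherwise, the final value $y$ is a fresh draw from a bounded density. In that case, $\hat y-y\to0$ in probability, and the indicator equals 1 with probability tending to 1.

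Consequently,

$$B_\delta:=\sup_x\mathbb E_f[e^\psi\mid x]\to e^{-\lambda}+(1-e^{-\lambda})\int\frac gf\,f=1,$$

$$\mathbb E_g\psi\to(1-e^{-\lambda})D(g\|f).$$

By the Markov property, $B_\delta^{-N}P_f(s^n)\prod_we^{\psi(w)}$ sums to at most 1 over $s^n$. Lemma 1(a) and the ergodic theorem give, $P_g$-almost surely,

$$\limsup\frac1{\delta n}\log\frac{P_f(s^n)}{P_g(s^n)}\le\frac{\log B_\delta-\mathbb E_g\psi}{\delta k}.$$

As $\delta\to0$, the right-hand side tends to $-\lambda^{-1}(1-e^{-\lambda})D(g\|f)$. Taking $\lambda$ small proves part (i).

*Parts (ii) and (iii).* We first prove an inequality that holds for every signal sequence.

*Step 1: The hidden path follows the data.* Fix $k$ and a sequence $s^n$ with $n=Nk$. Let $I_w$ be the interval of diffusion time, of length $\delta k$, that corresponds to window $w$. Put

$$\Lambda=\prod_{t\le n}p_t(s_t),\qquad U=\frac1\delta\sum_w\int_{I_w}\|X_u-\hat\rho_w\|_1^2\,du .$$

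Consider a single window $w$ and the uniform diffusion started at $x$. Its coefficients are bounded. So as $\delta\to0$, the expectation of $\Lambda e^{U/2}$ converges, uniformly in $x$, to

$$x(w)\,e^{k\|x-\hat\rho_w\|_1^2/2}=\hat\rho_w(w)\,e^{-kD(\hat\rho_w\|x)+k\|x-\hat\rho_w\|_1^2/2}\le\hat\rho_w(w).$$

The last step is Pinsker's inequality. There are finitely many words, and $\hat\rho_w(w)>0$. For small $\delta$, the expectation is therefore at most $2\hat\rho_w(w)$ for all $x$ and $w$.

By the Markov property, $\mathbb E_*[\Lambda e^{U/2}]\le2^N\hat P(s^n)$. Let $\tilde{\mathbb E}=\mathbb E_*[\Lambda\,\cdot\,]/P_*(s^n)$ be the posterior expectation in the uniform model. Then

$$\tilde{\mathbb E}e^{U/2}\le e^{r_n},\qquad r_n:=N\log2+\log\frac{\hat P(s^n)}{P_*(s^n)} . \tag{12}$$

*Step 2: The likelihood ratio.* Given $\eta>0$, choose $C$ such that

$$|V_f(x)-V_f(y)|\le\eta+C\|x-y\|_1^2\qquad\text{for all }x,y.$$

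Then

$$\Big|\int_0^{\delta n}V_f(X_u)\,du-\delta k\sum_wV_f(\hat\rho_w)\Big|\le\delta\eta n+\delta CU .$$

If $2\delta C\le1$, Jensen's inequality and (12) give

$$\tilde{\mathbb E}e^{\delta CU}\le e^{2\delta Cr_n},\qquad\tilde{\mathbb E}e^{-\delta CU}\ge e^{-2\delta Cr_n}.$$

The ratio $P_f/P_*$ is the $\tilde{\mathbb E}$-expectation of (3). Hence

$$\Big|\log\frac{P_f(s^n)}{P_*(s^n)}+\delta k\sum_wV_f(\hat\rho_w)\Big|\le\sup|\log f|+\delta\eta n+2\delta Cr_n . \tag{13}$$

*Step 3: The error is small.* Let $Q$ be the true law of the signals. In case (ii), $Q=P_g$. In case (iii), choose $g$ instead by Lemma 1(c) at $\rho$, so that $Q(s^n)\le e^{n/k}P_g(s^n)$. In both cases, (3) gives

$$P_g(s^n)\le(\sup g)\,e^{\delta n\sup|V_g|}P_*(s^n).$$

Together with (4), this shows that almost surely

$$\limsup\frac{r_n}n\le\frac{1+\log2+L\log(k+1)}k+\delta\sup|V_g| .$$

Choose $k$ large and then $\delta$ small, so that the right-hand side is at most $\eta/(2C)$.

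The average of $V_f(\hat\rho_w)$ over windows converges almost surely to its expectation. For large $k$ and then small $\delta$, this expectation is within $\eta$ of $\int V_f\,g$ in case (ii), and within $\eta$ of $V_f(\rho)$ in case (iii).

By (13), all limit points of $\frac1{\delta n}\log(P_f/P_*)$ therefore lie within $3\eta$ of $-\int V_f\,g$ or $-V_f(\rho)$, respectively. Take differences between two states, use (2) in case (ii), and set $\eta=\varepsilon/6$. □

### *Proof of Theorem 4*

By symmetry, it suffices to consider state $A$. Since $f^i_{A,m}\ne f^i_{B,m}$, Theorem 3 shows that for small $\delta$ each individual learns the state under his own measure. It remains to find the state that $j\ne i$ selects.

Write $g=f^i_{A,m}$, $f=f^j_{A,m}$, $\mu=\mu^j$, and $G(x)=g(x)-g(1-x)$. For $x>\frac12$, strict monotonicity of $\zeta$ gives $G(x)>0$ and $f(x)>f(1-x)$.

*Part (i).* We have

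$$S_B-S_A=\int_{1/2}^1G(x)\log\frac{f(x)}{f(1-x)}\,dx>0,$$

so $j$ selects $A$ by Theorem 3(i).

*Parts (ii) and (iii).* Put $v(x)=x(1-x)$, $z=x-\mu$, and $u=\log f$. Here $\mathcal A\xi=(v\xi')'$, so

$$V:=V_f=\tfrac14v(u')^2+\tfrac12(vu')'=\tfrac14vm^2\big[h(mz)^2-2h'(mz)\big]-\tfrac12v'\,mh(mz).$$

The persistence cost of state $B$ is $V(1-x)$. By (2) and Theorem 3, part (ii) depends on the sign of

$$S_A-S_B=\int_0^1VG,$$

and part (iii) on the sign of $V(\rho)-V(1-\rho)$. A positive sign selects $B$, and a negative sign selects $A$.

*Case $\alpha=\infty$.* Assumption 1 gives $mh(m)\to\infty$ and $h(my)/h(m)\to y^{\nu-1}$ locally uniformly in $y>0$. Hence

$$\frac{4V(x)}{(mh(m))^2}\to v(x)\,|x-\mu|^{2\nu-2}$$

uniformly outside any neighborhood of $\mu$. For $\rho\in(\frac12,1)\setminus\{\mu\}$, the normalized difference $4[V(\rho)-V(1-\rho)]/(mh(m))^2$ thus converges to

$$v(\rho)\big[\,|\rho-\mu|^{2\nu-2}-(\rho+\mu-1)^{2\nu-2}\big].$$

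Since $|\rho-\mu|<\rho+\mu-1$, this limit is positive if $\nu<1$ and negative if $\nu>1$.

Moreover, $\sup|V|$ grows at most polynomially in $m$, while the mass of $g$ outside any neighborhood of $\mu^i$ decays faster than every power of $m$. So $4\int VG/(mh(m))^2$ converges to the same expression with $\rho=\mu^i$. This proves both parts in this case.

*Case $\alpha<\infty$.* Now $\nu=0$. Uniformly outside any neighborhood of $\mu$, we have $mh(mz)\to\alpha/z$ and $m^2h'(mz)\to-\alpha/z^2$. Thus $V$ converges there to

$$V_\infty(x)=\frac{\alpha(\alpha+2)\,v(x)}{4z^2}-\frac{\alpha\,v'(x)}{2z}.$$

Using $(\rho-\mu)(\rho+\mu-1)=v(\mu)-v(\rho)$, we find

$$V_\infty(\rho)-V_\infty(1-\rho)=\frac{\alpha(2\mu-1)(2\rho-1)\,[\alpha v(\rho)+2v(\mu)]}{4\,(v(\mu)-v(\rho))^2}>0 . \tag{14}$$

This proves part (iii).

For part (ii), choose a closed interval $I\subset(\frac12,1)$ centered at $\mu$ that does not contain $\mu^i$. The integral of $VG$ outside $I$ converges to (14) with $\rho=\mu^i$. On $I$ we have $G>0$. Integrating by parts and completing the square gives

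$$\int_IVG=\big[\tfrac12vu'G\big]_{\partial I}+\int_Iv\big(\tfrac14(u')^2G-\tfrac12u'G'\big)\ \ge\ \big[\tfrac12vu'G\big]_{\partial I}-\frac14\int_Iv\,\frac{(G')^2}G .$$

Uniformly on $I$, we have $g\to0$, $|G'|=O(g)$, and

$$\frac{g(1-x)}{g(x)}\to\Big(\frac{|x-\mu^i|}{x+\mu^i-1}\Big)^{\alpha}<1 .$$

Hence $G/g$ is bounded away from zero, and $(G')^2/G=O(g)\to0$. The boundary terms also vanish, because $u'$ is bounded at the endpoints of $I$.

Therefore $\liminf_m\int_IVG\ge0$, and $\int_0^1VG>0$ for large $m$. Individual $j$ selects $B$ while $i$ selects $A$. □
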